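# The Price of Shared Examples in Adaptive Sampling for Boosting

Claude

*Autonomous unpublished manuscript*

**Abstract**

A boosting iteration can be accelerated by scoring $Q$ sampled weak learners on $S$ sampled examples. Maximum Adaptive Sampling balances $Q$ against $S$ with a model in which the scoring errors are independent, although it scores all the learners on the same examples. For Gaussian edges, the model predicts a selected edge of $m_Q/\sqrt{1+\sigma^2}$, where $m_Q$ is the expected best edge and $\sigma^2\propto 1/S$.

We determine what remains of this prediction when the errors are arbitrarily correlated. For large $Q$: (1) keeping the highest score yields only $m_Q/(1+\sigma^2)$ in the worst case, even when no correlation is negative; (2) the best guarantee achievable from the scores alone is $m_Q/\sqrt{1+2\sigma^2}$, and a simple randomized rule attains it; (3) knowing the correlations restores the original prediction. Not knowing them therefore costs half of the examples. The same factor of two appears in a threshold that we prove for general edge distributions.

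**Keywords:** boosting, feature selection, correlated noise, minimax selection

## 1. Introduction

In large scale boosting, the edges of the candidate weak learners are estimated rather than computed. Dubout and Fleuret (2014) proposed to model both the true edges and the estimation noise, and to maximize the expected true edge of the selected learner. Their Maximum Adaptive Sampling (M.A.S.) algorithms compute this expectation as if every learner had its own independent noise.

The algorithms, however, score all the candidates on one sample. Two learners built on neighboring features then have almost the same error, while two learners from different feature families have nearly unrelated errors. One might expect this to be harmless, since every error has the same variance and an error common to two learners cancels when they are compared. We ask whether it is harmless, and which learner should be selected if it is not.

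We give three answers: (1) the selection rule of M.A.S. (see Section 4) can miss its predicted performance by an unbounded factor, and can get worse as candidates are added; (2) Tempering (see Section 5), which draws the learner from a softmax of the scores, is asymptotically minimax, and guarantees with $S$ shared examples what the independent model promises with $S/2$; and (3) when the correlations are known (see Section 6), the worst case has an exact formula, in which this factor of two disappears. The second is our main result.

## 2. Related Works

Comparing candidates on common inputs is a classical way to reduce variance, in racing (Moore and Lee, 1994) and in simulation (Nelson and Matejcik, 1995). Saad et al. (2023) give sequential algorithms which estimate the covariances and adapt to them, up to logarithmic factors. Joo (2025) studies minimax regret selection for a given covariance matrix. The bound of Dubout and Fleuret (2014) for their Laminating algorithm also tolerates dependence, but it becomes vacuous once the noise exceeds the spread of the edges. None of these works determines the worst-case value of the selected candidate under unknown correlations.

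The winner's curse (Smith and Winkler, 2006) concerns the error of the selected candidate. Viakhirev et al. (2026) give sharp bounds on it under independent and nonnegatively correlated noise. Our object is the true value of that candidate, which is much smaller than its error when the noise is high.

Keeping the highest score is known to be poor when the errors are independent with known, unequal distributions (Mahdian et al., 2022; Azizzadenesheli et al., 2023), because a few noisy candidates can crowd out the others. These are the closest results to ours, and our hard instances borrow that mechanism. In our setting all the variances are equal, the rule is not told which candidates to distrust, and the leading constants are sharp.

Softmax selection is importance resampling, also studied as soft best-of-$n$ sampling (Verdun et al., 2025). Setting a temperature from the degeneracy of the weights is standard in sequential Monte Carlo (Jasra et al., 2011). Chatterjee and Diaconis (2018) found the sample size needed by importance sampling with independent weights. We use their truncation argument, and find the corresponding threshold under arbitrarily correlated Gaussian noise, with a converse covering every rule that sees only the scores. Our Lemma 2 is related to the multiple peaks phenomenon for Gaussian fields (Ding et al., 2015).

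## 3. Preliminaries

### 3.1 Edge Estimation

The edge of a weak learner $h$ is $\sum_n\omega_ny_nh(x_n)$, where the $\omega_n$'s are the normalized boosting weights. Estimating the edges of $Q\ge2$ learners from $S$ examples drawn according to $\omega$ gives the scores

$$\hat\epsilon_q=\epsilon_q+\Delta_q,\qquad q=1,\dots,Q.$$

As in M.A.S., we take the true edges $\epsilon_q$ to be i.i.d. with some law $\nu$, and the noise to be Gaussian and independent of them. We drop only the independence between the $\Delta_q$'s:

$$\Delta\sim\mathcal N(0,\sigma^2R),$$

where $\sigma^2\propto1/S$ and $R$ is the correlation matrix of the signed responses $yh_q(x)$. All our results are stated in this model.

A *rule* selects an index $q^*$ from the scores, possibly at random. We write $\epsilon^*=\epsilon_{q^*}$ and call $G=\mathrm E[\epsilon^*]$ its *gain*. A rule is *blind* if it does not depend on $R$. It may depend on $Q$, $\sigma$ and $\nu$.

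Let $L=\ln Q$ and $v=1+\sigma^2$. Let $m_Q\sim\sqrt{2L}$ be the expected maximum of $Q$ independent unit Gaussians. For $\nu=\mathcal N(0,1)$ and $R=I$, keeping the highest score is optimal, and Dubout and Fleuret (2014, Section 5.2) compute its gain:

$$G=\frac{m_Q}{\sqrt{1+\sigma^2}}.\tag{1}$$

The hard instances of Sections 4 and 5 all have $R_{qr}=a_qa_r$ for $q\ne r$, with $a_q\in[0,1]$. These are the correlations of binary learners which copy one balanced classifier with probability $a_q$ and otherwise answer at random.

### 3.2 Gaussian Tools

Let $\phi$ and $\Phi$ be the unit Gaussian density and distribution function. Besides Gaussian integration by parts, we use the following facts (Boucheron et al., 2013). A $c$-Lipschitz function of a standard Gaussian vector has variance at most $c^2$, and exceeds its mean by $t$ with probability at most $e^{-t^2/(2c^2)}$. The $t$-neighborhood of a set of Gaussian measure $p$ has measure at least $\Phi(\Phi^{-1}(p)+t)$.

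## 4. Maximum Adaptive Sampling

In this section $\nu=\mathcal N(0,1)$ and the highest score is kept.

Two feature families are enough to break Equation (1). Fix $\sigma>1$ and let $n\to\infty$. Each candidate is *isolated* with probability $1/(n\ln n)$, in which case it has its own independent noise. All the others are *redundant* and share one noise variable.

With $Q=n$, all the candidates are redundant with probability tending to one, so $\epsilon^*\sim\sqrt{2\ln n}$. With $Q=n^2$, about $n/\ln n$ are isolated. Their top score is asymptotic to $\sqrt{2v\ln n}$, which beats the $\sqrt{4\ln n}$ of the redundant family. Hence $\epsilon^*\sim\sqrt{(2\ln n)/v}$ in probability. Squaring the number of candidates, with as many examples as before, has divided the selected edge by $\sqrt{1+\sigma^2}$.

The next theorem gives the worst case (see Appendix A for the proof).

**Theorem 1** *Let $x=m_Q/(1+\sigma^2)$.*

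*(i) For every $R$,*

$$G\ge\max\left\{\frac{m_Q}{1+2\sigma^2},\ \frac1{\sqrt{\pi(1+2\sigma^2)}},\ x-\sqrt{6x}\right\}.$$

*If $R$ has no negative entry, then also $G\ge x$.*

*(ii) For every $\eta>0$ there is a constant $C_\eta$ such that, for all $Q$ and $\sigma$, some $R$ with no negative entry gives*

$$G\le(1+\eta)\,x+\frac{C_\eta}{\sqrt{1+\sigma^2}}.$$

For all $Q$ and $\sigma$, the worst-case gain is thus within universal constant factors of

$$\frac{m_Q}{1+\sigma^2}+\frac1{\sqrt{1+\sigma^2}},$$

and it is asymptotic to the first term whenever that term tends to infinity. Once $\sigma\ge m_Q$, looking at $Q$ learners may be only a constant factor better than looking at two.

## 5. Tempering

In the example above, the informative scores lie below the top, where many learners are packed together. A rule which spreads its choice can reach them without knowing the families.

### 5.1 Main Algorithm

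For $\kappa\ge0$, let

$$p_q(\kappa)=\frac{e^{\kappa\hat\epsilon_q}}{\sum_re^{\kappa\hat\epsilon_r}}.$$

As $\kappa$ grows, the largest of these probabilities increases from $1/Q$ to $1$.

---

**Algorithm 1** Tempering raises the inverse temperature until the leading weak learner has probability $\delta$, and then draws a learner. It needs neither $R$, nor $\sigma$, nor the scale of the edges, and evaluates no additional feature.

**Input:** $\hat\epsilon_1,\dots,\hat\epsilon_Q$ and $\delta\in(1/Q,1/2)$

$\hat\kappa\leftarrow$ the solution of $\max_qp_q(\kappa)=\delta$

$q^*\leftarrow\mathrm{sample}(p(\hat\kappa))$

---

For Gaussian edges, the inverse temperature reached also measures the gain (see Appendix B).

**Lemma 1** *If $\nu=\mathcal N(0,1)$, then for every $R$ the gain of Tempering satisfies $(1-2\delta)\,\mathrm E[\hat\kappa]\le G\le\mathrm E[\hat\kappa]$.*

It remains to find how far $\kappa$ can be raised before a few learners take all the probability.

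### 5.2 General Edge Distributions

In practice M.A.S. fits Gaussian mixtures to the edges, so we allow here any law $\nu$ and any $\kappa>0$ for which $\Lambda=\ln\mathrm E[e^{\kappa\epsilon_1}]$ is finite. For $\sigma>0$, define

$$\ell(e)=\kappa e-\Lambda,\qquad\nu_\kappa(de)=\exp(\ell(e))\,\nu(de),\qquad s=\kappa\sigma.$$

The tilted law $\nu_\kappa$ moves toward larger edges as $\kappa$ grows. We ask how many candidates are needed to select an edge as good as a draw from $\nu_\kappa$.

The answer rests on two lemmas, proved in Appendix C. The first limits how much the noise alone can concentrate a softmax.

**Lemma 2** *Let $D$ be a centered Gaussian vector in $\mathbb R^Q$ with variances at most $1$, and let $u_q=e^{sD_q}/\sum_re^{sD_r}$. For $s>0$ and $0<\eta\le1$,*

$$\mathrm E\sum_qu_q\mathbf 1\left\{Qu_q>e^{(1+\eta)s^2}\right\}\le\frac{260}{\eta^4s^2}.$$

The second shows that, given a common factor, noise with Gaussian marginals can imitate an exponential tail over almost $s$ standard deviations. It uses a truncated form of the representation of the Laplace law as a Gaussian scale mixture (Andrews and Mallows, 1974).

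**Lemma 3** *For $0<\eta\le1/10$ there are $t_{\min}>0$ and $s_0$ with the following property. For every $s\ge s_0$ there is a random variable $T$, with finitely many values in $[t_{\min},1]$, such that for all $|z|\le\sqrt s$ the variable*

$$D=\sqrt{1-T}\,z+\sqrt T\,\xi,\qquad\xi\sim\mathcal N(0,1)\text{ independent of }T,$$

*and its density $f$ satisfy:*

*(a) $f(b)e^{sb}$ is nondecreasing on $b\le(1-\eta)s$;*

*(b) $\mathrm E[e^{sD}]\le e^{2\eta s^2}$.*

Together they give matching bounds (see Appendix D).

**Theorem 2** *(i) For $0<\eta\le1$, let*

$$\beta=\nu_\kappa\left(\ell>L-(1+2\eta)s^2\right)+\frac{261}{\eta^4s^2}.$$

*For every $R$, if $q^*$ is drawn from $p(\kappa)$, then the law of $\epsilon^*$ is within total variation distance $\beta$ of $\nu_\kappa$. Moreover $\mathrm E[\max_qp_q(\kappa)]\le3\beta$. Both claims also hold if $\sigma$ is only an upper bound on the standard deviations of the noise.*

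*(ii) Let $0<\eta\le1/10$, and let $s$ exceed a constant depending only on $\eta$. For every blind rule and every real $a$, some $R$ with no negative entry gives*

$$\mathrm P(\epsilon^*>a)\le\nu_\kappa\big((a,\infty)\big)+\nu_\kappa\left(\ell<L-(1-4\eta)s^2\right)+\frac2s.$$

The mean of $\ell$ under $\nu_\kappa$ is $\mathrm{KL}(\nu_\kappa\|\nu)$. When $s\to\infty$ and the fluctuations of $\ell$ are $o(s^2)$, the theorem therefore places a sharp threshold at

$$\ln Q=\mathrm{KL}(\nu_\kappa\|\nu)+\kappa^2\sigma^2.\tag{2}$$

Above it, the softmax delivers $\nu_\kappa$ whatever the correlations. Below it, no blind rule can guarantee anything better than $\nu_\kappa$.

With independent noise, the softmax is ordinary importance resampling of the pairs $(\epsilon_q,\Delta_q)$. The threshold of Chatterjee and Diaconis (2018) is then the divergence of the tilted pair from the original one, namely $\mathrm{KL}(\nu_\kappa\|\nu)+\kappa^2\sigma^2/2$. Equation (2) is the same threshold with $S$ halved.

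### 5.3 Gaussian Edges

For $\nu=\mathcal N(0,1)$, Equation (2) reads $L=\kappa^2(1+2\sigma^2)/2$. This leads to our main result (see Appendix E).

**Theorem 3** *Let $\nu=\mathcal N(0,1)$. As $Q\to\infty$, uniformly in $\sigma\ge0$,*

$$\sup_{\text{blind rules}}\ \inf_R\ G=(1+o(1))\,\frac{m_Q}{\sqrt{1+2\sigma^2}}.$$

*The same holds if $R$ is restricted to have no negative entry. Tempering with $\delta=L^{-1/12}$ attains this value. When $R=I$, it also attains the optimal value (1) up to a factor $1-o(1)$.*

Tempering thus loses nothing asymptotically when the independent model is correct. For fixed $\sigma$, it improves on the worst case of M.A.S. by the factor $(1+\sigma^2)/\sqrt{1+2\sigma^2}$, which is unbounded in $\sigma$.

## 6. Known Correlations

A procedure with access to the individual responses could estimate $R$, although forming the empirical matrix directly takes $Q^2S$ operations instead of $QS$. The last theorem gives the value of knowing $R$ exactly (see Appendix F). It is a Gaussian relative of the extremal property of regular simplices proved by Böröczky and Schneider (2007).

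**Theorem 4** *Let $\nu=\mathcal N(0,1)$. For all $Q\ge2$ and $\sigma\ge0$,*

$$\min_R\ \max_{\text{rules}}\ G=\frac{m_Q}{\sqrt{1+\frac Q{Q-1}\sigma^2}}.$$

The factor of two in Theorem 3 is therefore due to ignorance of the correlations. Their mere presence costs at most a factor $Q/(Q-1)$ in the number of examples.

## 7. Conclusion

When examples are shared, the factor $(1+\sigma^2)^{-1/2}$ of the M.A.S. model becomes $(1+\sigma^2)^{-1}$ in the worst case if the highest score is kept. It becomes $(1+2\sigma^2)^{-1/2}$ under the best blind rule. These last two factors agree to first order for small $\sigma^2$. They separate when the noise is comparable to the spread of the edges or larger, as happens when examples are expensive to pre-process and additional learners are cheap.

Two directions remain open. Our error terms for Tempering decay slowly and we report no experiments, so its benefit at moderate $Q$ has yet to be measured. We also analyze a single iteration, and the effect on a complete boosting run is unknown.

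## Appendix A

**Proof of Theorem 1 (i):**

Integration by parts, with $p=p(\kappa)$, gives

$$\mathrm E\sum_qp_q\epsilon_q=\kappa\,\mathrm E\sum_{q\ne r}p_qp_r,\qquad\mathrm E\sum_qp_q\Delta_q=\kappa\sigma^2\,\mathrm E\sum_{q\ne r}p_qp_r(1-R_{qr}).$$

Letting $\kappa\to\infty$ yields $\mathrm E[\Delta_{q^*}]\le2\sigma^2G$, and $\mathrm E[\Delta_{q^*}]\le\sigma^2G$ if $R$ has no negative entry. By Jensen's inequality, $G+\mathrm E[\Delta_{q^*}]=\mathrm E\max_q\hat\epsilon_q\ge m_Q$. This proves the first bound and the bound $G\ge x$.

For the second bound, let

$$P_q(t)=\mathrm P(\hat\epsilon_q+t>\hat\epsilon_r\ \text{for all }r\ne q)=\mathrm E\left[e^{t\epsilon_q-t^2/2}\mathbf 1\{q^*=q\}\right].$$

Each $\hat\epsilon_q-\hat\epsilon_r$ is a linear form of a standard Gaussian vector, of norm at most $d=\sqrt{2+4\sigma^2}$. Isoperimetry gives $P_q(t)\ge\Phi(\Phi^{-1}(P_q(0))+t/d)$ for $t\ge0$, so

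$$\mathrm E[\epsilon_q\mathbf 1\{q^*=q\}]=P_q'(0)\ge\frac{\phi(\Phi^{-1}(P_q(0)))}d\ge\sqrt{\frac2\pi}\,\frac{P_q(0)}d.$$

The last step uses $P_q(0)\le1/2$ and the concavity of $\phi\circ\Phi^{-1}$. Summing over $q$ proves the bound.

For the third, let $g$ be a standard Gaussian vector, $Y$ any vector with unit Gaussian marginals, and $\mu\in\mathbb R^Q$. We claim that

$$\mathrm E\max_q(\mu_q+Y_q)\le\mathrm E\max_q(\mu_q+g_q)+3.\tag{3}$$

Put $\theta=\mathrm E\max_q(\mu_q+g_q)+2$ and $\alpha_q=\mathrm P(\mu_q+g_q>\theta)$. Chebyshev's inequality gives $\prod_q(1-\alpha_q)\ge3/4$, hence $\sum_q\alpha_q\le1$. Since $\theta\ge\mu_q$, we have $\mathrm E(\mu_q+Y_q-\theta)_+\le\alpha_q$. Bounding the maximum by $\theta+\sum_q(\mu_q+Y_q-\theta)_+$, as in Lai and Robbins (1976), proves (3).

Now let $\psi(\lambda)=\mathrm E\max_q(\lambda\epsilon_q+\Delta_q)$. Fix $0<\lambda<1$, put $v_\lambda=\lambda^2+\sigma^2$, and let $U,U'$ be independent copies of $\lambda\epsilon+\Delta$, independent of $g$. The score vector has the law of $U+\sqrt{1-\lambda^2}\,g$. Applying (3) conditionally on $U$,

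$$\psi(1)+3\ge\mathrm E\max_q\left(U_q+\sqrt{\tfrac{1-\lambda^2}{v_\lambda}}\,U'_q\right)=\sqrt{\frac v{v_\lambda}}\,\psi(\lambda).$$

Evaluating the maximum in $\psi(\lambda)$ at $q^*$ bounds it from below, and so

$$\psi(1)-(1-\lambda)G\le\psi(\lambda)\le\psi(1)\left(1-\frac{1-\lambda^2}{2v}\right)+3.$$

As $\psi(1)\ge m_Q$, we obtain $G\ge x(1+\lambda)/2-3/(1-\lambda)$. For $x>6$, take $1-\lambda=\sqrt{6/x}$. For $x\le6$, the bound follows from $G\ge0$. ■

**Proof of Theorem 1 (ii):**

We build a chain of increasingly redundant groups, each hidden just behind the previous one. Assume $\eta\le1$, and fix $A>1$ such that

$$4\sum_{k\ge1}16^k\exp\left(-(A-1)^24^k/192\right)\le\eta.$$

We may assume that $Q$ exceeds a constant depending on $\eta$, since otherwise $R=I$ suffices by (1). Write

$$m=m_Q\ge2,\qquad\tau=v^{-1/2},\qquad\rho=\max(\tau,1/m),\qquad\mu=\rho m.$$

If $(1+\eta)\rho>1$, then $\rho=\tau$, and $R=I$ gives $G=\tau m\le(1+\eta)x$. Otherwise, let $n\ge1$ be the least integer with $4^{-n}<(1+\eta)\rho$. Set $\rho_k=4^{-k}$ for $0\le k<n$, and $\rho_n=\rho$. The $\rho_k$'s decrease and satisfy $\rho_k\ge\max(\tau,4^{-k}/2)$. Also $4^{n-1}\le m$.

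For $k<n$, the size $K_k$ of group $k$ is the least integer for which $o_k=\rho_km_{K_k}$ is at least $\mu+A2^{-k}$. Since $m_K-m_{K-1}\le1$,

$$o_k\le\mu+A2^{-k}+4^{-k},\qquad m_{K_k}\le\frac m{1+\eta}+A\sqrt m+1.$$

Because $m_K\sim\sqrt{2\ln K}$, each $K_k$ is at most $Q^{1-c}$ for some $c=c(\eta)>0$. These $n\le1+\log_4m$ groups therefore use fewer than $Q$ learners. Group $n$ takes the remaining $K_n$, and $o_n=\rho m_{K_n}\le\mu$. Thus

$$o_{k-1}-o_k\ge(A-1)2^{-k}\quad(1\le k\le n),\qquad o_k+\rho_k\le\mu+A+2\quad(0\le k\le n).$$

Let $Z,\xi_1,\dots,\xi_Q$ be independent unit Gaussians, and put $c_k=\sqrt{1-\rho_k^2}$. For $q$ in group $k$, set

$$\Delta_q=\sqrt v\,c_kZ+\sqrt{v\rho_k^2-1}\,\xi_q.$$

These variables have variance $\sigma^2$ and nonnegative correlations. We can write $\tau\hat\epsilon_q=c_kZ+\rho_kg_q$, where the $g_q$'s are independent unit Gaussians, independent of $Z$, and $\mathrm E[\epsilon_q\mid Z,g]=\tau g_q/\rho_k$.

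Let $M_k$ be the largest $g_q$ in group $k$. For $k\ge1$, this group can win only if

$$(c_k-c_{k-1})Z+\rho_kM_k-\rho_{k-1}M_{k-1}\ge0.$$

The left side has mean at most $-(A-1)2^{-k}$. As $0\le c_k-c_{k-1}\le\rho_{k-1}^2$, its squared Lipschitz constant is at most $3\rho_{k-1}^2=48\cdot16^{-k}$. So group $k$ wins with probability at most $\exp(-(A-1)^24^k/96)$. Finally,

$$G=\tau\sum_k\frac{\mathrm E[M_k\mathbf 1\{k\text{ wins}\}]}{\rho_k}\le\tau\sum_k\frac{o_k+\rho_k}{\rho_k^2}\sqrt{\mathrm P(k\text{ wins})}\le(1+\eta)\,\tau(\mu+A+2).$$

The first inequality is Cauchy–Schwarz with $\mathrm{Var}(M_k)\le1$. The second uses $\rho_0=1$ and the choice of $A$. We conclude with $\tau\mu\le x+\tau$. ■

## Appendix B

**Proof of Lemma 1:**

Let $d_q=\max_r\hat\epsilon_r-\hat\epsilon_q$. Tempering selects $q$ with probability $p_q=\delta e^{-\hat\kappa d_q}$, where $\sum_re^{-\hat\kappa d_r}=1/\delta$.

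Vary $\hat\epsilon_q$ while holding fixed the other scores, which are almost surely distinct. At most two $d_r$'s vanish and $2<1/\delta<Q$. So $\hat\kappa$ stays in $(0,\infty)$, is continuous, and is smooth except where $q$ ties for the lead. While $q$ leads, $p_q=\delta$ is constant. Otherwise, implicit differentiation gives

$$\frac{\partial\hat\kappa}{\partial\hat\epsilon_q}=\frac{\hat\kappa p_q}{\sum_rp_rd_r},\qquad\frac{\partial p_q}{\partial\hat\epsilon_q}=\hat\kappa p_q\left(1-\frac{p_qd_q}{\sum_rp_rd_r}\right)\ge0.$$

Thus $p_q$ is bounded, nondecreasing and absolutely continuous in $\epsilon_q$. Integrating by parts and summing over $q$,

$$G=\mathrm E\left[\hat\kappa\left(1-\delta-\frac{\sum_qp_q^2d_q}{\sum_qp_qd_q}\right)\right].$$

The ratio lies in $[0,\delta]$, since every $p_q\le\delta$. ■

## Appendix C

**Proof of Lemma 2:**

Let $F(t)=\ln\big(Q^{-1}\sum_qe^{tD_q}\big)$ for $t\ge0$. Let $\Gamma$ be the covariance of $D$, and $u(t)$ the softmax of $tD$. Then

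$$\mathrm EF(t)\ge0,\qquad\mathrm{Var}\,F(t)\le t^2,\qquad\frac d{dt}\mathrm EF(t)=t\,\mathrm E\Big[\sum_qu_q(t)\Gamma_{qq}-u(t)^\top\Gamma u(t)\Big]\le t.$$

These follow respectively from $F(t)\ge\frac tQ\sum_qD_q$, from the Lipschitz variance bound, and from integration by parts.

Hence $\Xi=F((1+\eta)s)-(1+\eta)F(s)$ has mean at most $(\eta+\eta^2/2)s^2$ and standard deviation at most $4s$. Since $e^\Xi=\sum_qu_q(Qu_q)^\eta$, the sum in the lemma is at most

$$\exp\left(\Xi-\eta(1+\eta)s^2\right)\le\exp\left(\Xi-\mathrm E\Xi-\eta^2s^2/2\right).$$

It is also at most $1$. By Chebyshev's inequality, $\Xi-\mathrm E\Xi>\eta^2s^2/4$ has probability at most $256/(\eta^4s^2)$. Outside this event, the sum is at most $e^{-\eta^2s^2/4}\le4/(\eta^4s^2)$. ■

**Proof of Lemma 3:**

Let $t_k=(1+\eta)^{-k}$ for $0\le k\le K$, where $K$ is the least integer with $t_K\le\eta$. Set $t_{\min}=t_K$ and $\lambda=(1-\eta)s$. Give $T$ the value $t_k$ with probability $\pi_k\propto e^{-\lambda^2t_k/2}$.

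Write $\mu_k=z\sqrt{1-t_k}$, $y_k=(b-\mu_k)/t_k$ and $P_k=\mathrm P(T=t_k\mid D=b)$. Then

$$-f'(b)/f(b)=\sum_kP_ky_k.$$

Let $b\le\lambda$, so that $y_0=b\le\lambda$. Suppose that $k\ge1$ and $y_k>(1+\eta)\lambda$. With $\gamma=(\mu_k-\mu_{k-1})/t_k$,

$$P_k\le\frac{P_k}{P_{k-1}}=\sqrt{1+\eta}\,\exp\left(\frac{t_ky_k^2}2\left[\frac{\eta\lambda^2}{y_k^2}-1+\frac{(1+\gamma/y_k)^2}{1+\eta}\right]\right).$$

Since $|\gamma|\le\sqrt s/t_K$, the bracket is at most $-\eta^2/(1+\eta)^2+o(1)$ as $s\to\infty$, uniformly in $b$, $z$ and $k$. So $P_ky_k\le2y_ke^{-cy_k^2}=o(1)$ for some $c=c(\eta)>0$. The remaining indices contribute at most $(1+\eta)\lambda$ in total. Therefore

$$-f'(b)/f(b)\le(1-\eta^2)s+o(1)\le s$$

for large $s$, which is (a).

For (b), use $\pi_k\le e^{-\lambda^2(t_k-t_K)/2}$ and $s^2-\lambda^2\le2\eta s^2$. For large $s$,

$$\mathrm E[e^{sD}]=\sum_k\pi_ke^{s\mu_k+s^2t_k/2}\le(K+1)\exp\left(s^{3/2}+\tfrac32\eta s^2\right)\le e^{2\eta s^2}.\qquad■$$

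## Appendix D

**Proof of Theorem 2 (i):**

Let $u$ be the softmax of $\kappa\Delta$, let $w_q=u_q\exp(\ell(\epsilon_q))$, and let $W=\sum_qw_q$. Then $p_q(\kappa)=w_q/W$, and

$$\mathrm E[W\mid\Delta]=1,\qquad\sum_q|p_q(\kappa)-w_q|=|W-1|.$$

Call $q$ *light* if $Qu_q\le e^{(1+\eta)s^2}$ and $\ell(\epsilon_q)\le L-(1+2\eta)s^2$. In that case $w_q\le e^{-\eta s^2}$. Split $W=W'+W''$ into the sum over the light indices and the sum over the others. Lemma 2, applied to $D=\Delta/\sigma$, gives

$$\mathrm E[W'']\le\beta-\frac1{\eta^4s^2}.$$

Given $\Delta$, the terms of $W'$ are independent, so $\mathrm{Var}(W'\mid\Delta)\le e^{-\eta s^2}$. Using $e^{-\eta s^2/2}\le1/(\eta^4s^2)$, we get

$$\mathrm E|W-1|\le e^{-\eta s^2/2}+2\,\mathrm E[W'']\le2\beta.$$

For every Borel set $B$, we have $\nu_\kappa(B)=\mathrm E\sum_qw_q\mathbf 1_B(\epsilon_q)$. Hence

$$\left|\mathrm P(\epsilon^*\in B)-\nu_\kappa(B)\right|=\Big|\mathrm E\sum_q(p_q(\kappa)-w_q)\left(\mathbf 1_B(\epsilon_q)-\tfrac12\right)\Big|\le\beta.$$

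Finally, $\max_qp_q(\kappa)\le e^{-\eta s^2}+W''+|W-1|$, which has mean at most $3\beta$. ■

**Proof of Theorem 2 (ii):**

Draw independent copies $T_q$ of the variable of Lemma 3, and independent unit Gaussians $Z,\xi_q$. Set

$$\Delta_q=\sigma\left(\sqrt{1-T_q}\,Z+\sqrt{T_q}\,\xi_q\right).$$

Given the $T_q$'s, this is an instance of our model with no negative correlation. A blind rule is the same on all these instances, so it suffices to bound its average performance over them.

Define $e_1$ and $e_0$ by $\ell(e_1)=L+3\eta s^2$ and $e_0=e_1-(1-\eta)s\sigma$, so that

$$\ell(e_0)=L-(1-4\eta)s^2.\tag{4}$$

Let $\mathcal E$ be the event that $|Z|\le\sqrt s$ and $\max_q\hat\epsilon_q\le e_1$. Chebyshev's inequality, Lemma 3(b) and a Chernoff bound give, for large $s$,

$$\mathrm P(\mathcal E^c)\le\frac1s+Q\exp\left(2\eta s^2-\ell(e_1)\right)\le\frac2s.\tag{5}$$

Given $Z$, the pairs $(\epsilon_q,\Delta_q)$ are i.i.d. The law of $\epsilon_q$ given $Z$ and all the scores is therefore proportional to

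$$f\left(\frac{\hat\epsilon_q-e}\sigma\right)\nu(de)\ \propto\ k\left(\frac{\hat\epsilon_q-e}\sigma\right)\nu_\kappa(de),\qquad k(b)=f(b)\exp(sb).$$

On $\mathcal E$ and for $e\ge e_0$, the argument of $k$ is at most $(1-\eta)s$. By Lemma 3(a), the factor $k$ is then nonincreasing in $e$. Conditioning a law on $[e_0,\infty)$ can only increase it stochastically, and so can removing a nonincreasing density factor. Provided $\nu_\kappa([e_0,\infty))>0$, we conclude that on $\mathcal E$, for every $q$,

$$\mathrm{Law}(\epsilon_q\mid Z,\hat\epsilon)\ \text{ is stochastically dominated by }\ \nu_\kappa\big(\cdot\mid[e_0,\infty)\big).\tag{6}$$

The rule uses only the scores and independent randomness, so (6) also holds for $\epsilon^*$. The conditioned law is within total variation distance $\nu_\kappa((-\infty,e_0))$ of $\nu_\kappa$, and (4) and (5) complete the proof. If $\nu_\kappa([e_0,\infty))=0$, the claimed bound exceeds $1$. ■

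## Appendix E

**Proof of Theorem 3:**

Put $\kappa_*^2=2L/(1+2\sigma^2)$, so that $\kappa_*\sim m_Q/\sqrt{1+2\sigma^2}$. Here $\nu_\kappa=\mathcal N(\kappa,1)$, and under this law $\ell\sim\mathcal N(\kappa^2/2,\kappa^2)$.

*Guarantee for Tempering.* Apply Theorem 2(i) with $\eta=L^{-1/6}$, with the variance bound $\bar\sigma^2=\sigma^2+\eta$, and with

$$\kappa^2=\frac{2L}{(1+3\eta)(1+2\bar\sigma^2)},\qquad s=\kappa\bar\sigma.$$

These choices give

$$\kappa\ge\frac{\kappa_*}{1+3\eta},\qquad s^2\ge\frac{\eta L}6,\qquad\frac{\kappa^2}2+(1+2\eta)s^2\le L-\frac{\eta L}4.$$

By Chebyshev's inequality and $\kappa^2\le2L$,

$$\beta\le\frac{32}{\eta^2L}+\frac{1566}{\eta^5L}=O(L^{-1/6}).$$

The event $\hat\kappa<\kappa$ is the event $\max_qp_q(\kappa)>\delta$. By Markov's inequality, its probability is at most $3\beta/\delta=O(L^{-1/12})$. So $\mathrm E[\hat\kappa]\ge(1-O(L^{-1/12}))\kappa_*$, uniformly in $\sigma$ and $R$. Lemma 1 gives a bound of the same form for $G$.

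If $R=I$, the scores are distributed as $\sqrt v$ times the noiseless scores, which divides $\hat\kappa$ by $\sqrt v$. The case $\sigma=0$ then gives $\mathrm E[\hat\kappa]\ge(1-o(1))\sqrt{2L/v}$, and Lemma 1 applies again.

*Bound for all blind rules.* Fix $0<\eta\le1/10$. If $\sigma^2\le\eta$, then $G\le m_Q\le(1+\eta)m_Q/\sqrt{1+2\sigma^2}$.

Otherwise, take $\kappa^2=\kappa_*^2/(1-5\eta)$ and $s=\kappa\sigma$, so that $s^2\ge\eta L\to\infty$. Use the random instance of Appendix D. By (4), $y=\kappa-e_0$ satisfies

$$\kappa y=\frac{\kappa^2}2+(1-4\eta)s^2-L\ge\frac{1-4\eta}{1-5\eta}L-L\ge\eta L.$$

By (6), on $\mathcal E$ the conditional mean of $\epsilon^*$ is at most

$$\kappa+\frac{\phi(y)}{\Phi(y)}\le\kappa+\frac1y\le\kappa\left(1+\frac1{\eta L}\right).$$

To handle $\mathcal E^c$, condition also on the $T_q$'s. The conditional mean of $\epsilon_q$ becomes

$$Y_q=\frac{\hat\epsilon_q-\sigma\sqrt{1-T_q}\,Z}{1+\sigma^2T_q}.$$

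Given $Z$ and the $T_q$'s, each $Y_q$ is a centered Gaussian of variance at most $1/(t_{\min}v)$. By Cauchy–Schwarz and (5),

$$\mathrm E[\epsilon^*\mathbf 1_{\mathcal E^c}]\le\sqrt{\frac2s\,\mathrm E\max_qY_q^2}=O\left(\sqrt{\frac L{s\,t_{\min}v}}\right)=o(\kappa_*),$$

uniformly in $\sigma^2>\eta$. Some value of the $T_q$'s therefore gives $G\le\big((1-5\eta)^{-1/2}+o(1)\big)\kappa_*$. As $\eta$ is arbitrary, the theorem follows. ■

## Appendix F

**Proof of Theorem 4:**

The best rule maximizes the posterior mean $(I+\sigma^2R)^{-1}\hat\epsilon$, a centered Gaussian vector with covariance $(I+\sigma^2R)^{-1}$. Its gain is $H(B)=\mathrm E\max_q(Bg)_q$, where $B=(I+\sigma^2R)^{-1/2}$ and $g$ is standard Gaussian.

The function $H$ is convex, and invariant under simultaneous permutations of rows and columns. Averaging $B$ over these permutations gives a matrix $aI+b\mathbf 1\mathbf 1^\top$, with

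$$a=\frac{\mathrm{tr}(\Pi B)}{Q-1}>0,\qquad\Pi=I-\frac{\mathbf 1\mathbf 1^\top}Q.$$

The term in $b$ adds the same centered variable to every coordinate, so $H(B)\ge a\,m_Q$.

Let $\lambda_k$ be the eigenvalues of $R$, with orthonormal eigenvectors $z_k$. The weights $\alpha_k=\|\Pi z_k\|^2/(Q-1)$ sum to one, and $\sum_k\alpha_k\lambda_k\le\mathrm{tr}(R)/(Q-1)=Q/(Q-1)$. By Jensen's inequality,

$$a=\sum_k\alpha_k(1+\sigma^2\lambda_k)^{-1/2}\ge\left(1+\frac Q{Q-1}\sigma^2\right)^{-1/2}.$$

Every step is an equality for the correlation matrix $R=\frac Q{Q-1}\Pi$. ■
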